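# Implicit Regularization of Variational Classifiers at Any Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational model can be trained on its expected loss alone, with the prior entering only as the initialization. For linear classifiers, Wenger, Coker, Marusic and Cunningham showed that this selects a 2-Wasserstein projection of the prior. Their theorem requires two classes, the exponential loss, exact full-batch gradients, a small learning rate, and generic data spanned by its support vectors. We determine the implicit bias of the algorithm used in practice: minibatch SGD with momentum on the multiclass cross-entropy, with as few as one parameter sample per step. The result holds almost surely, for *every* separable dataset and *every* constant learning rate. We expand the mean up to a vanishing error and identify a subspace on which the uncertainty collapses. The Wasserstein characterization holds when this subspace is the span of the data, and this condition cannot be weakened. For nondegenerate data we also give the polynomial rate of the collapse.

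## 1 Introduction

An overparametrized model can fit its training data in many ways, and the optimizer decides which fit is returned. Implicit Bias Variational Inference (IBVI) [1] applies this observation to distributions over weights. It initializes a Gaussian at the prior and minimizes the expected loss with no divergence term. In linear models, uncertainty then disappears on the training data and is kept in directions the data do not reach.

For classification, the guarantee behind this picture [1, Theorem 2] covers a much simpler algorithm than the one that is run. Its authors expect it to extend to the cross-entropy, and they conjecture that it extends to SGD with momentum. Their experiments also replace the expectation over weights by a single sample. This last change is the hardest to analyze. An exact gradient step with a small learning rate contracts the covariance factor, whereas a sampled step is unbounded and can enlarge it at any learning rate.

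In this work, we prove both extensions together, including parameter sampling. For the cross-entropy, no restriction on the learning rate is needed.

**Contributions.** Theorem 1 gives the almost sure limit of training on any separable dataset, and contains [1, Theorem 2] as a special case. Theorem 2 shows that its condition for the Wasserstein characterization is necessary. Theorem 3 quantifies how fast uncertainty vanishes.

| | [1, Theorem 2] | Theorem 1 |
|---|---|---|
| Loss | binary exponential | multiclass cross-entropy or exponential |
| Optimizer | full-batch gradient descent | minibatch SGD with momentum |
| Expectation over weights | exact | any number of samples (cross-entropy) |
| Learning rate | small | arbitrary (cross-entropy) |
| Separable datasets | almost all, if support vectors span | all |

## 2 Background

Consider data $\{(x_n,y_n)\}_{n=1}^N$ and a model whose logit for class $k$ is $\phi(x,k)^\top w$, with $w\in\mathbb R^P$. Let $\mathcal I_n=\{(n,k):k\ne y_n\}$ and $\mathcal I=\bigcup_n\mathcal I_n$. For $i=(n,k)$ put
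$$a_i=\phi(x_n,y_n)-\phi(x_n,k),\qquad e_n(w)=\sum_{i\in\mathcal I_n}e^{-a_i^\top w}.$$
The *cross-entropy* is $\ell_n=\log(1+e_n)$ and the *exponential loss* is $\ell_n=e_n$. Binary classification corresponds to $a_n=y_nx_n$. We write $D=\max_i\|a_i\|$, $\mathcal X=\operatorname{span}\{a_i\}$, and $\Pi_{\mathcal A}$ for the orthogonal projection onto a subspace $\mathcal A$.

**Assumption 1.** Some $w$ satisfies $a_i^\top w>0$ for all $i\in\mathcal I$.

**Implicit Bias of Optimization.** Under Assumption 1 neither loss has a minimizer. Gradient descent diverges in the direction of the max-margin vector [2]
$$\hat w=\arg\min\{\|w\|:a_i^\top w\ge1\text{ for all }i\}.$$

**Variational Inference via the Expected Loss.** IBVI trains $q_\theta=\mathcal N(\mu,SS^\top)$, with $\theta=(\mu,S)$ and $S\in\mathbb R^{P\times R}$, starting from the prior $p=q_{\theta_0}$. Since the mean diverges, [1] studies the rescaled iterates
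$$\theta_t^{\rm r}=\Big(\frac{\mu_t}{\log t}+\Pi_{\mathcal X^\perp}\mu_0,\ S_t\Big).\tag{1}$$
Under the conditions listed for [1] in the table, their limit minimizes $\mathrm W_2(q_\theta,p)$ subject to $\Pi_{\mathcal X}\mu=\hat w$ and zero variance on the training data.

## 3 Variational Classification with Stochastic Gradients

### 3.1 Training via the Sampled Expected Loss

We describe the minibatch at step $t$ by a probability vector $\pi_t$ on $\{1,\dots,N\}$. Given independent samples $z_{t,m}\sim\mathcal N(0,I_R)$, the objective at that step is
$$\hat\ell_t(\theta)=\frac1M\sum_{m=1}^M\sum_{n=1}^N\pi_{t,n}\,\ell_n(\mu+Sz_{t,m}).$$
The value $M=\infty$ stands for the exact Gaussian expectation. With $\Delta_t=\theta_t-\theta_{t-1}$ and $\Delta_0=0$, the update is
$$\theta_{t+1}=\theta_t+\gamma\Delta_t-\eta\nabla\hat\ell_t(\theta_t+\alpha\Delta_t),\qquad\gamma\in[0,1),\quad\alpha\ge0.\tag{2}$$
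Heavy ball momentum is $\alpha=0$, and Nesterov momentum is $\alpha=\gamma$. The effective learning rate is $h=\eta/(1-\gamma)$.

**Assumption 2.** The batches are independent of the parameter samples. There is an almost surely finite $C_\pi$ such that $\big|\sum_{s<t}(\pi_{s,n}-1/N)\big|\le C_\pi t^{2/3}$ for all $n$ and $t$.

Full batches satisfy this with a deterministic $C_\pi$, as do cyclic or reshuffled epochs of equally sized batches. Uniform sampling with replacement satisfies it by the law of the iterated logarithm.

### 3.2 The Collapse Subspace

Lying on the margin does not guarantee that a point keeps influencing training. To find the points that do, we use the recursive max-margin problems of Soudry et al. [2]. Start from $\mathcal V_0=\{0\}$ and $\mathcal A_1=\mathcal I$. While $\mathcal A_j\neq\emptyset$, define
$$\hat w_j=\arg\min\{\|w\|:w\perp\mathcal V_{j-1},\ a_i^\top w\ge1\ \forall i\in\mathcal A_j\},\qquad\mathcal T_j=\{i\in\mathcal A_j:a_i^\top\hat w_j=1\}.$$
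By the KKT conditions, $\hat w_j=\sum_{i\in\mathcal T_j}\beta_i\Pi_{\mathcal V_{j-1}^\perp}a_i$ for some $\beta\ge0$. Let $\mathcal S_j$ consist of the indices with $\beta_i>0$ in at least one such representation, and set
$$\mathcal V_j=\mathcal V_{j-1}+\operatorname{span}\{a_i:i\in\mathcal S_j\},\qquad\mathcal A_{j+1}=\mathcal T_j\setminus\mathcal S_j.$$
Lemma S2 shows that these problems are feasible and that the recursion stops after some number $J$ of levels. We call $\mathcal V=\mathcal V_J$ the *collapse subspace*. The same lemma gives a unique $\tilde w\in\mathcal V$ with
$$\hat w_j-\sum_{i\in\mathcal S_j}e^{-a_i^\top\tilde w}a_i\in\mathcal V_{j-1}\qquad(1\le j\le J).\tag{3}$$
Writing $\log_j$ for the $j$-fold iterated logarithm, we define for large $s$
$$v(s)=\tilde w+\sum_{j=1}^J\hat w_j\log_js.$$
These objects depend only on the data, and $\hat w_1=\hat w$. For almost every binary dataset, $J=1$ and $\mathcal V$ is the span of the support vectors [2, Lemma 12].

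### 3.3 Related Work

The closest result is [1, Theorem 2]. The supplement of [1] also states a version for marginals without the spanning assumption, for the same optimizer and almost every dataset. Marusic et al. [3] study parameter sampling in IBVI. They derive learning rate thresholds for one-step descent in expectation, whereas we study the limit of training.

For point estimates, Soudry et al. [2] proved the iterated-logarithm expansion with bounded remainder for binary gradient descent. Their analysis was extended to SGD [4], to momentum [5], and to a family of multiclass losses [6], all with small learning rates. The result in [6] assumes the existence of an offset like $\tilde w$. For arbitrary learning rates, Wu et al. [7] obtained the max-margin bias of full-batch logistic regression, and [8, 9, 10] bound the loss of large-step gradient descent and SGD.

We borrow three ideas from this literature. The recursion of Section 3.2 and the residual argument in Lemma S3 come from [2]. The shifted momentum iterate in Lemma S1 is standard and appears in [5]. The distant comparator in Lemma S5 follows [8, 11]. What we add is a pathwise comparison with a gradient flow that is valid at every learning rate, and a proof that parameter sampling disrupts this comparison only finitely often.

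## 4 Theoretical Analysis

### 4.1 Classification of Linearly Separable Data

**Theorem 1** (Implicit Bias in Classification). *Let Assumptions 1 and 2 hold, and run (2) from any $\theta_0$. Suppose that either*

*(a) the loss is the cross-entropy, $\eta>0$ is arbitrary, and $M\in\{1,2,\dots,\infty\}$; or*

*(b) the loss is exponential, $M=\infty$, and $\eta$ is below a positive threshold depending only on the data, $\theta_0$, $\gamma$, $\alpha$ and $C_\pi$.*

*Then almost surely there are $r_\infty$ and $S_\infty$ such that*
$$\mu_t=v(ht/N)+r_\infty+o(1),\qquad S_t\to S_\infty,\tag{4}$$
$$\Pi_{\mathcal V}(r_\infty,S_\infty)=0,\qquad\Pi_{\mathcal X^\perp}(r_\infty,S_\infty)=\Pi_{\mathcal X^\perp}(\mu_0,S_0).\tag{5}$$
*In particular, the rescaled iterates (1) converge to the parameters of $q_\star=\mathcal N(\hat w+\Pi_{\mathcal X^\perp}\mu_0,\,S_\infty S_\infty^\top)$. If $\mathcal V=\mathcal X$, then $q_\star$ is the unique solution of*
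$$\min_q\ \mathrm W_2^2(q,p)\quad\text{s.t.}\quad\Pi_{\mathcal V}w=\hat w\ \text{ for $q$-almost every }w,\tag{6}$$
*where $q$ ranges over all probability distributions. For every dataset, the same statement holds for the marginals of $q_\star$ and $p$ on $\mathcal V\oplus\mathcal X^\perp$.*

*Proof.* See Section S1. ∎

When $\mathcal V=\mathcal X$, the limit $q_\star$ is deterministic. The learning rate, momentum, batch order and number of samples have no effect on it. Case (b) with full batches and no momentum recovers [1, Theorem 2], and in general it proves the conjecture made there. Case (a) covers the loss and optimizer of the experiments in [1].

Taking $S_0=0$ and $M=\infty$ gives ordinary softmax regression. To our knowledge, (4) is new even there for SGD with momentum at arbitrary learning rates.

### 4.2 Where Uncertainty Survives

The subspace $\mathcal V$ in Theorem 1 cannot be enlarged for any dataset.

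**Theorem 2** (Exact Collapse Subspace). *In the setting of Theorem 1, let $M=\infty$, $\gamma=\alpha=0$, and let $S_0\in\mathbb R^{P\times P}$ be invertible. Let $\eta<D^{-2}$ in case (a), and let $\eta$ be sufficiently small in case (b). Then for every $x\in\mathbb R^P$,*
$$\operatorname{Var}_{q_\star}(x^\top w)=0\iff x\in\mathcal V.$$

*Proof.* See Section S2.1. ∎

In this setting, the conclusion of [1, Theorem 2] therefore holds *if and only if* $\mathcal V=\mathcal X$. For generic binary data, the spanning assumption of [1] is thus necessary.

For degenerate data that assumption is not sufficient. Take $a_1=(1,0,0,0)$, $a_2=(1,1,0,0)$ and $a_3=(1,2,1,0)$. All three are support vectors of $\hat w=(1,0,0,0)$. However, $\mathcal S_1=\{1\}$, $\hat w_2=(0,1,0,0)$, $\mathcal S_2=\{2\}$ and $J=2$. The variance vanishes at $a_1$ and $a_2$ and stays positive at $a_3$.

### 4.3 Rate of Collapse

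Suppose $\mathcal V_1=\mathcal X$, which holds for almost every dataset satisfying the assumptions of [1]. Let $\lambda$ be the smallest eigenvalue on $\mathcal X$ of
$$H=\sum_{i\in\mathcal S_1}e^{-a_i^\top\tilde w}a_ia_i^\top.$$
Equation (3) gives $H\hat w=\hat w$, so $0<\lambda\le1$.

**Theorem 3** (Rate of Collapse). *In the setting of Theorem 1, if $\mathcal V_1=\mathcal X$, then almost surely*
$$\sum_{i\in\mathcal I}\operatorname{Var}_{q_{\theta_t}}(a_i^\top w)\le\begin{cases}t^{-2\lambda+o(1)}&M=\infty,\\ t^{-\min(2\lambda,1)+o(1)}&M<\infty.\end{cases}$$
*Under the additional hypotheses of Theorem 2, the left side equals $t^{-2\lambda+o(1)}$.*

*Proof.* See Section S2.2. ∎

The exponent $\lambda$ is determined by the support vectors and their dual weights. It does not depend on the learning rate or the momentum.

**Limitations.** Our results are asymptotic and concern linear models. We do not bound the length of the transient at large learning rates. On $\mathcal X\cap\mathcal V^\perp$ we prove convergence but give no formula for the limit. Theorem 2 and the lower bound in Theorem 3 are proved only for exact expectations without momentum. In case (b) with sampling with replacement, the learning rate threshold is random, so a fixed $\eta$ is covered with probability tending to one as $\eta\to0$.

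## 5 Conclusion

For linear classifiers, the Wasserstein interpretation of IBVI holds for the training procedure used in practice. With the cross-entropy, minibatches, momentum, single-sample gradients and large learning rates all lead to the same projection of the prior whenever the collapse subspace is the span of the data. Natural next steps are finite-time bounds and models that learn their features.

---

# Supplementary Material

Section S1 proves Theorem 1, and Section S2 proves Theorems 2 and 3. Labels beginning with "S" refer to this supplement.

## S1 Characterization of the Implicit Bias (Proof of Theorem 1)

We first analyze a deterministic gradient flow. We then show that a distance between the iterates and this flow essentially decreases, except at certain *large* steps. Finally, we show that only finitely many steps are large and identify the limit.

### S1.1 Preliminaries

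We condition on the batches throughout, and let $\mathcal F_t$ be generated by the samples drawn before step $t$. We view $\theta=[\mu\ \ S]$ as a matrix with the Frobenius norm and put $\xi=(1,z)$, so that $w=\theta\xi$. The symbol $\hat{\mathbb E}_t$ denotes the average over the samples of step $t$, or the Gaussian expectation if $M=\infty$.

Let $\chi_n=\ell_n$ for the cross-entropy and $\chi_n=0$ for the exponential loss. For $i\in\mathcal I_n$, put $\pi_{t,i}=\pi_{t,n}$ and $g_i(w)=e^{-a_i^\top w-\chi_n(w)}$. With $\vartheta_t=\theta_t+\alpha\Delta_t$, the gradient in (2) and its total weight are
$$G_t=-\hat{\mathbb E}_t\sum_i\pi_{t,i}\,g_i(\vartheta_t\xi)\,a_i\xi^\top,\qquad\Gamma_t=\hat{\mathbb E}_t\sum_i\pi_{t,i}\,g_i(\vartheta_t\xi).$$
The columns of $G_t$ lie in $\mathcal X$, so $\Pi_{\mathcal X^\perp}\theta_t$ is constant. For the cross-entropy, $\sum_{i\in\mathcal I_n}g_i=e_n/(1+e_n)=1-e^{-\ell_n}$, so $\Gamma_t\le1$.

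We use three elementary facts.

**(F1)** If $t^{2/3}b_t\to0$, summation by parts gives
$$\Big|\sum_{s\ge t}\big(\pi_{s,n}-\tfrac1N\big)b_s\Big|\le C_\pi\Big(t^{2/3}|b_t|+\sum_{s\ge t}(s+1)^{2/3}|b_{s+1}-b_s|\Big).$$
The series on the left converges whenever the right side is finite.

**(F2)** Let $X_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and put $\bar X_t=\mathbb E[X_t\mid\mathcal F_t]$. Then almost surely $\sum_{t<T}\bar X_t\le2\sum_{t<T}X_t+O(1)$. Indeed, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\sum_{t<T}(\bar X_t/2-X_t)$ is a nonnegative supermartingale and is almost surely bounded.

**(F3)** Since $\mathbb E\,\|\xi\|e^{2\|\xi\|^2/5}<\infty$, both $\mathbb P(\|\xi\|^2>5\log t)$ and $\mathbb E\big[\|\xi\|\mathbf 1\{\|\xi\|^2>5\log t\}\big]$ are $O(t^{-2})$.

The shifted iterate $\tilde\theta_t=\theta_t+\frac{\gamma}{1-\gamma}\Delta_t$ satisfies $\tilde\theta_{t+1}=\tilde\theta_t-hG_t$. Also $\tilde\theta_t=\vartheta_t+\nu\Delta_t$, where $\nu=\frac\gamma{1-\gamma}-\alpha$.

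**Lemma S1.** *Let $Y_{t+1}=Y_t-hG_t'$ for arbitrary matrices $G'_t$, and put $L_t=\|\tilde\theta_t-Y_t\|^2+\|\Delta_t\|^2$. With $\kappa=h^2\big(3+\frac{2\nu^2}{1-\gamma}\big)$,*
$$L_{t+1}\le L_t-2h\langle G_t-G'_t,\vartheta_t-Y_t\rangle+\kappa\big(\|G_t\|^2+\|G'_t\|^2\big).$$

*Proof.* Put $E=G_t-G_t'$. The first summand of $L_t$ changes by
$$-2h\langle E,\vartheta_t-Y_t\rangle-2h\nu\langle E,\Delta_t\rangle+h^2\|E\|^2.$$
The middle term is at most $(1-\gamma)\|\Delta_t\|^2+h^2\nu^2\|E\|^2/(1-\gamma)$. Since $\Delta_{t+1}=\gamma\Delta_t+(1-\gamma)(-hG_t)$, convexity gives $\|\Delta_{t+1}\|^2\le\gamma\|\Delta_t\|^2+h^2\|G_t\|^2$. Add these bounds and use $\|E\|^2\le2\|G_t\|^2+2\|G_t'\|^2$. ∎

### S1.2 Gradient Flow for the Exponential Loss

**Lemma S2.** *The recursion of Section 3.2 is well defined and terminates. Equation (3) has a unique solution $\tilde w\in\mathcal V$.*

*Proof.* Level 1 is feasible by Assumption 1. Suppose level $j$ is feasible, and write $b_i=\Pi_{\mathcal V_{j-1}^\perp}a_i$. Averaging representations gives $\hat w_j=\sum_{i\in\mathcal S_j}\beta_ib_i$ with all $\beta_i>0$. Since $\hat w_j\ne0$, the set $\mathcal S_j$ is nonempty, so $\mathcal A_{j+1}$ is strictly smaller than $\mathcal A_j$.

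Suppose level $j+1$ were infeasible. Gordan's alternative would give nonzero weights $c\ge0$ on $\mathcal A_{j+1}$ with $\sum c_ia_i\in\mathcal V_j$. Thus $\sum_{\mathcal A_{j+1}}c_ib_i-\sum_{\mathcal S_j}c'_ib_i=0$ for some real $c_i'$. Adding a small positive multiple of this relation to the representation of $\hat w_j$ keeps all weights nonnegative and puts positive weight on $\mathcal A_{j+1}$. This contradicts the definition of $\mathcal S_j$.

We construct the components $\tilde w_j\in\mathcal V_j\cap\mathcal V_{j-1}^\perp$ of $\tilde w$ in order. Later components are orthogonal to every $a_i$ with $i\in\mathcal S_j$. Hence the $j$th condition in (3) says that $\tilde w_j$ is a stationary point, on $\mathcal V_j\cap\mathcal V_{j-1}^\perp$, of
$$y\mapsto\sum_{i\in\mathcal S_j}\Big(e^{-a_i^\top(\tilde w_1+\dots+\tilde w_{j-1})}e^{-b_i^\top y}+\beta_ib_i^\top y\Big).$$
The $b_i$ span this subspace and all $\beta_i>0$. So the function is strictly convex and coercive, and it has exactly one stationary point. ∎

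By a *flow* we mean a solution, on some interval $[\tau,\infty)$, of
$$\dot u=\frac hN\sum_i\rho_ia_i,\qquad\rho_i(t)=e^{-a_i^\top u(t)}.$$
Put $\rho=\sum_i\rho_i$. Then $\dot\rho=-\frac hN\|\sum_i\rho_ia_i\|^2$ and $\hat w^\top\sum_i\rho_ia_i\ge\rho$. Consequently a flow exists for all future times from any starting point, and
$$\frac1{\rho(t)}\ge\frac1{\rho(\tau)}+\frac{h(t-\tau)}{N\|\hat w\|^2},\qquad|\dot\rho_i|\le hD^2\rho^2.\tag{S1}$$
Let $\mathcal S=\bigcup_j\mathcal S_j$, so that $\mathcal V=\operatorname{span}\{a_i:i\in\mathcal S\}$.

**Lemma S3.** *For every flow, $u(t)-v(ht/N)$ converges to a vector in $\mathcal V^\perp$. Moreover, $\sum_t\rho_i(t)<\infty$ for $i\notin\mathcal S$, and $\sum_t\min_{i\in\mathcal S}\rho_i(t)=\infty$.*

*Proof.* Use the time variable $s=ht/N$. Put $\sigma_i=e^{-a_i^\top v(s)}$ and
$$\omega_j=\frac{d}{ds}\log_js=\exp\Big(-\sum_{l\le j}\log_ls\Big).$$
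If $i\in\mathcal S_j$, then $a_i^\top\hat w_l$ equals $1$ for $l\le j$ and $0$ for $l>j$. Hence $\sigma_i=e^{-a_i^\top\tilde w}\omega_j$. If $i\notin\mathcal S$, there is a level $j$ with $a_i^\top\hat w_l=1$ for $l<j$ and $a_i^\top\hat w_j>1$. Hence $\sigma_i=O(\omega_je^{-\varepsilon\log_js})$ for some $\varepsilon>0$, which is integrable.

By (3) and $\omega_{j+1}=\omega_j/\log_js$, for large $s$ we can write
$$\dot v=\sum_j\omega_j\hat w_j=\sum_{i\in\mathcal S}\sigma_ie^{-\delta_i}a_i,\qquad\delta_i=O(1/\log_js)\ \text{ for }i\in\mathcal S_j.$$
In particular, each $\sigma_i\delta_i^2$ is integrable. With $r=u-v$ and $x_i=a_i^\top r$,
$$\frac12\frac d{ds}\|r\|^2=\sum_{i\in\mathcal S}\sigma_ix_i(e^{-x_i}-e^{-\delta_i})+\sum_{i\notin\mathcal S}\sigma_ix_ie^{-x_i}.$$
We have $xe^{-x}\le1$. For $|\delta|\le1$ we also have $x(e^{-x}-e^{-\delta})\le-c\min(x^2,1)+C\delta^2$ with absolute constants $c,C>0$, as one sees by separating $|x|\ge2|\delta|$ from $|x|<2|\delta|$. Therefore $\|r\|$ converges and $\int\sum_{i\in\mathcal S}\sigma_i\min(x_i^2,1)\,ds<\infty$.

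Since $r$ is bounded, $\rho_i\asymp\sigma_i$. This proves both summability claims, because $\min_{i\in\mathcal S}\sigma_i\gtrsim\omega_J$ and $\omega_J$ is not integrable. The derivative of $\Pi_{\mathcal V^\perp}r$ involves only indices outside $\mathcal S$, so $\Pi_{\mathcal V^\perp}r$ converges. Hence $\|\Pi_{\mathcal V}r\|$ converges, and finiteness of the integral above forces its limit to be zero. ∎

### S1.3 Comparing the Iterates with a Flow

Given a flow, define
$$U_t=[u(t)\ \ 0],\qquad G'_t=-\hat{\mathbb E}_t\sum_i\pi_{t,i}\rho_i(t)a_i\xi^\top,\qquad Z_t=\sum_{s\ge t}(U_{s+1}-U_s+hG'_s).$$
Then $Y_t=U_t+Z_t$ satisfies $Y_{t+1}=Y_t-hG_t'$. Let $L_t$ be as in Lemma S1, and put
$$r_t=\vartheta_t-U_t=(\tilde\theta_t-Y_t)-\nu\Delta_t+Z_t.\tag{S2}$$
The quantities $Z_t$ and $L_t$ depend on future samples, and we use $L_t$ only in pathwise inequalities. In contrast, $r_t$ is $\mathcal F_t$-measurable whenever the flow is.

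Suppose the flow is $\mathcal F_\tau$-measurable and $\rho(t)\le K/t$ for $t\ge\tau$. By (S1), the first column of the $s$th summand of $Z_t$ is
$$h\sum_i\big(\tfrac1N-\pi_{s,i}\big)\rho_i(s)a_i+O\big(h^2\rho(s)^2\big).\tag{S3}$$
By (F1), the first column of $Z_t$ is therefore $O(t^{-1/3})$. The other columns vanish if $M=\infty$. If $M<\infty$, then given $\mathcal F_\tau$ they are centered Gaussian with total variance $O(1/t)$.

For $M<\infty$, let $\Omega_\tau$ be the event that, for all $t\ge\tau$, these other columns have norm at most $t^{-1/3}$ and $\max_m\|\xi_{t,m}\|^2\le5\log t$. For $M=\infty$, let $\Omega_\tau$ be the sure event. Markov's inequality for twelfth moments and (F3) give
$$\mathbb P(\Omega_\tau^c\mid\mathcal F_\tau)=O(1/\tau).\tag{S4}$$
All these constants depend on the flow only through $K$.

Abbreviate $g_i=g_i(\vartheta_t\xi)$ and $\chi_n=\chi_n(\vartheta_t\xi)$, and define
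$$Q_t=\hat{\mathbb E}_t\sum_i\pi_{t,i}(g_i-\rho_i)\log(g_i/\rho_i)\ge0.$$
Since $a_i^\top r_t\xi=-\log(g_i/\rho_i)-\chi_n$ for $i\in\mathcal I_n$,
$$\langle G_t-G_t',r_t\rangle=Q_t+\hat{\mathbb E}_t\sum_n\pi_{t,n}\chi_n\sum_{i\in\mathcal I_n}(g_i-\rho_i).\tag{S5}$$
Call step $t$ *large* if $M<\infty$ and $\Gamma_t>g_*$, where $g_*=h/(50\kappa D^2)$.

**Lemma S4.** *Consider the cross-entropy. For each $K$ there are $\tau_0$ and $C$ with the following property. If $\tau\ge\tau_0$ and $\rho(t)\le K/t$ for $t\ge\tau$, then on $\Omega_\tau$ every step $t\ge\tau$ that is not large satisfies*
$$L_{t+1}\le L_t-hQ_t+Ct^{-21/20}.$$
*Moreover, $Q_t\ge\frac15\Gamma_t\log t$ whenever $t\geq\tau$ and $\Gamma_t\ge t^{-3/4}$.*

*Proof.* Put $\bar\rho=\sum_i\pi_{t,i}\rho_i\le K/t$. The log-sum inequality gives $Q_t\ge(\Gamma_t-\bar\rho)\log(\Gamma_t/\bar\rho)$, which proves the last claim for large $t$.

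For $\rho\le\frac12$ and $\ell\ge0$ we have $\ell(1-e^{-\ell}-\rho)\ge-2\rho^2$, because the left side is negative only if $\ell\le2\rho$. So (S5) is at least $Q_t-2\rho^2$. On $\Omega_\tau$ we have $\|Z_t\|=O(t^{-1/3})$ and $\|G'_t\|=O(t^{-1}\sqrt{\log t})$. Since $\vartheta_t-Y_t=r_t-Z_t$, Lemma S1 yields
$$L_{t+1}\le L_t-2hQ_t+\kappa\|G_t\|^2+O(t^{-1/3})\|G_t\|+O(t^{-4/3}\sqrt{\log t}).$$
By the definition of $\Omega_\tau$ for $M<\infty$, and by (F3) for $M=\infty$,
$$\|G_t\|\le D\Gamma_t\sqrt{5\log t}+O(t^{-2}),$$
where the last term is absent if $M<\infty$.

If $\Gamma_t<t^{-3/4}$, all error terms are $O(t^{-13/12}\sqrt{\log t})$, and the claim follows. Otherwise $t^{-1/3}\|G_t\|=o(Q_t)$, and it remains to show $\kappa\|G_t\|^2\le hQ_t/2$. For $M<\infty$ the step is not large, so
$$\kappa\|G_t\|^2\le5\kappa D^2g_*\Gamma_t\log t=\tfrac h{10}\Gamma_t\log t\le\tfrac h2Q_t.$$
For $M=\infty$, Cauchy–Schwarz gives $\|G_t\|^2\le D^2(1+R)\Gamma_t=o(Q_t)$. ∎

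### S1.4 Only Finitely Many Steps Are Large

In this subsection the loss is the cross-entropy and $M<\infty$. We will restart the flow at times when $L_\tau=O(\log\tau)$. A step that is almost large then lowers $L_t$ by a fixed multiple of $\log\tau$, which can happen only a bounded number of times before the next large step. We will also see that almost large steps are at least a fixed fraction as likely as large ones.

Call $\tau$ an *$A$-restart time* if
$$\min_ia_i^\top\mu_\tau\ge\log\tau-A,\qquad\|S_\tau\|^2+\|\Delta_\tau\|^2\le A\log\tau.$$
This event belongs to $\mathcal F_\tau$.

**Lemma S5.** *Almost surely, there is an integer $A$ with infinitely many $A$-restart times.*

*Proof.* By (F3) and Borel–Cantelli, for all large $T$ every sample drawn before time $T$ has $\|\xi\|^2\le5\log T$. Apply Lemma S1 with $G'_t=0$ and the constant comparator $Y=[b\log T\cdot\hat w\ \ 0]$, where $2h(b-1)=5\kappa D^2+1$. We have $a_i^\top w\le\log(1/g_i(w))$ and $g\log(1/g)\le g\log T+1/T$. So for $t<T$,
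$$-\langle G_t,\vartheta_t-Y\rangle\le-(b-1)\Gamma_t\log T+|\mathcal I|/T,\qquad\|G_t\|^2\le5D^2\Gamma_t\log T.$$
Summing gives $L_T+\log T\sum_{t<T}\Gamma_t\le L_0+2h|\mathcal I|=O(\log^2T)$. Put $\bar\Gamma_t=\mathbb E[\Gamma_t\mid\mathcal F_t]$. Together with (F2), we obtain
$$\|\vartheta_T\|=O(\log T),\qquad\sum_{t<T}(\Gamma_t+\bar\Gamma_t)=O(\log T).$$
Hence $\sum_{\tau/4\le t<\tau}(\Gamma_t+\bar\Gamma_t)=O(1)$ along an infinite sequence of powers $\tau$ of $4$. The remaining constants may be random, but they are uniform along this sequence.

We have $\Delta_t=-\eta\sum_{s<t}\gamma^{t-1-s}G_s$. For $s<\tau$, the first column of $G_s$ has norm at most $D\Gamma_s$, and $\|G_s\|\le D\Gamma_s\sqrt{5\log\tau}$. Terms with $s<\tau/4$ are exponentially small when $t\ge\tau/2$. So $\sum_{\tau/2\le t\le\tau}\|\Delta_t\|=O(\sqrt{\log\tau})$, and the same sum for first columns is $O(1)$. Thus, for $t\in[\tau/2,\tau)$, the matrix $\vartheta_t-\theta_\tau$ has norm $O(\sqrt{\log\tau})$ and first column $O(1)$.

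Fix $n$. Assumption 2 gives $\sum_{\tau/2\le t<\tau}\pi_{t,n}\ge\tau/(4N)$ for large $\tau$. So at some $t$ in this window,
$$\mathbb E_z\frac{e_n(\vartheta_t\xi)}{1+e_n(\vartheta_t\xi)}=O(1/\tau).$$
For $i\in\mathcal I_n$, write $X=a_i^\top\vartheta_t\xi\sim\mathcal N(m,s^2)$. The integrand is at least $1/(1+e^X)$. Considering the event $X\le m$ gives $m\ge\log\tau-O(1)$. Considering the event $X\le0$ gives $\mathbb P(X\le0)=O(1/\tau)$, so $s\le m/\sqrt{\log\tau}=O(\sqrt{\log\tau})$ for large $\tau$.

Both bounds transfer from $\vartheta_t$ to $\theta_\tau$. Since the $a_i$ span $\mathcal X$ and $\Pi_{\mathcal X^\perp}S_\tau$ is constant, the claim follows. ∎

**Lemma S6.** *Fix $c>0$ and $d$, and let $z\sim\mathcal N(0,I_d)$. For all sufficiently large $\Lambda$, every $\Lambda$-Lipschitz function $F$ with $F(0)\le-c\Lambda^2$ satisfies*
$$\mathbb P(F(z)>0)\le e^{-c/2}\,\mathbb P(F(z)>-1).$$

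*Proof.* On $\{F>0\}$ we have $\|z\|\ge c\Lambda$. The map that moves $z$ a distance $1/\Lambda$ toward the origin sends this set injectively into $\{F>-1\}$. Its Jacobian determinant is at least $(1-1/(c\Lambda^2))^{d-1}$. It multiplies the Gaussian density by at least $e^{c-1/(2\Lambda^2)}$. The product of these factors exceeds $e^{c/2}$ for large $\Lambda$. ∎

**Lemma S7.** *Almost surely, only finitely many steps are large.*

*Proof.* Fix $A$ and a large deterministic $\tau$. Work conditionally on $\mathcal F_\tau$, on the event that $\tau$ is an $A$-restart time. Take the flow with $u(\tau)=\mu_\tau$. By (S1), $\rho(t)\le K/t$ for $t\ge\tau$, where $K=\max(|\mathcal I|e^A,N\|\hat w\|^2/h)$.

By the restart conditions and (S2), there are deterministic $A_1,A_2$, independent of $\tau$, such that on $\Omega_\tau$
$$L_\tau+C\sum_{t\ge\tau}t^{-21/20}\le A_1\log\tau,\qquad L_t\le A_1\log\tau\ \Longrightarrow\ \|r_t\|^2\le A_2\log\tau.\tag{S6}$$
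Call $t\ge\tau$ a *trial* if $\|r_t\|^2\le A_2\log\tau$ and $\Gamma_t>g_*/e$. Say that the trial *fails* if the step is large.

Suppose $\|r_t\|^2\le A_2\log\tau$, which is an $\mathcal F_t$-event. Regard $F=\log(\Gamma_t/g_*)$ as a function of the samples $z\in\mathbb R^{RM}$ of step $t$, and put $\Lambda=D\sqrt{A_2\log\tau}$. Replacing $z$ by $z'$ changes each $e_n$, and hence each $e_n/(1+e_n)$, by a factor of at most $e^{\Lambda\|z-z'\|}$. So $F$ is $\Lambda$-Lipschitz. For large $\tau$,
$$F(0)\le\log\frac K{g_*\tau}+\Lambda\le-\tfrac12\log\tau=-c\Lambda^2,\qquad c=\frac1{2D^2A_2}.$$
With $\delta=1-e^{-c/2}$, Lemma S6 gives for every $t\ge\tau$
$$\mathbb P(t\text{ is a failing trial}\mid\mathcal F_t)\le(1-\delta)\,\mathbb P(t\text{ is a trial}\mid\mathcal F_t).$$
Sum this over the possible times of the next trial. Given the history at time $\tau$, or just after any trial, the probability that a next trial exists and fails is at most $1-\delta$. Fix an integer $k>5eA_1/(hg_*)$. With probability at least $\delta^k$, none of the first $k$ trials fails, where fewer than $k$ trials may exist.

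Suppose this event and $\Omega_\tau$ both occur, and suppose there is a first large step $t_*\ge\tau$. Lemma S4 and (S6) give $L_{t_*}\le A_1\log\tau$, so $t_*$ is a failing trial. It is therefore preceded by at least $k$ trials, each with $Q_t\ge g_*\log\tau/(5e)$. Applying Lemma S4 again,
$$0\le L_{t_*}\le\Big(A_1-\frac{khg_*}{5e}\Big)\log\tau<0,$$
a contradiction.

Let $\mathcal E$ be the event that only finitely many steps are large. By (S4), $\mathbb P(\mathcal E\mid\mathcal F_\tau)\ge\delta^k/2$ at every sufficiently late $A$-restart time. This bound does not depend on $\tau$, so Lemma S5 gives $\limsup_\tau\mathbb P(\mathcal E\mid\mathcal F_\tau)>0$ almost surely. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=1$. ∎

### S1.5 Complete Proof of Theorem 1

From now on we use the flow with $u(0)=\mu_0$. By (S1), $\rho(t)=O(1/t)$. The events $\Omega_\tau$ increase with $\tau$, so by (S4) they almost surely hold for all large $\tau$.

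**Bounded residual.** We claim that almost surely
$$L_t\text{ converges}\qquad\text{and}\qquad\sum_tQ_t<\infty.\tag{S7}$$
In case (a), this follows from Lemmas S4 and S7.

In case (b), let $h\le1$. The constants in this paragraph do not depend on $h$. By (S1), $\rho(t)\le C/(1+ht)$. Then (S1), (S3) and (F1) give $\|Z_t\|\le Ch^{1/3}(1+ht)^{-1/3}$, so $L_0\le\|S_0\|^2+1$ for small $h$. As long as $L_t\le\|S_0\|^2+2$, the residual $r_t$ is bounded, and $g_i=\rho_ie^{-a_i^\top r_t\xi}$ gives
$$\Gamma_t+\|G_t\|+\|G_t'\|\le C/(1+ht).\tag{S8}$$
Lemma S1 and (S5) then yield
$$L_{t+1}\le L_t-2hQ_t+Ch^{4/3}(1+ht)^{-4/3}.$$
The errors sum to $O(h^{1/3})$, which is below $1$ for small $h$. By induction, $L_t\le\|S_0\|^2+2$ for all $t$, and (S7) follows.

In both cases $r_t$ is bounded. So for some random integer $B$,
$$g_i\le\rho_ie^{B\|\xi\|},\qquad\chi_n\le\rho\,e^{B\|\xi\|}.\tag{S9}$$
For $M<\infty$ we have $\|\xi_{t,m}\|=O(\sqrt{\log t})$, and for $M=\infty$ all exponential moments of $\|\xi\|$ are finite. Hence $\|G_t\|\le t^{-1+o(1)}$. The same bound follows for $\|\Delta_t\|$ and $\|r_{t+1}-r_t\|$. Since $Z_t\to0$, (S2) and (S7) show that $\|r_t\|$ converges.

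**Convergence on $\mathcal V^\perp$.** By (S9),
$$\|\Pi_{\mathcal V^\perp}(G_t-G'_t)\|\le2D\sum_{i\notin\mathcal S}\rho_i(t)\,\hat{\mathbb E}_t\big[\|\xi\|e^{B\|\xi\|}\big].$$
For each fixed integer $B$, the sum of the right side over $t$ has finite expectation by Lemma S3. It is thus almost surely finite for all $B$ at once. So $\Pi_{\mathcal V^\perp}(\tilde\theta_t-Y_t)$ converges, and therefore so does $\Pi_{\mathcal V^\perp}r_t$. It follows that $\|\Pi_{\mathcal V}r_t\|$ converges.

**Collapse on $\mathcal V$.** Put $x_i=a_i^\top r_t\xi$ and $y_i=x_i+\chi_n$ for $i\in\mathcal I_n$. Then
$$(g_i-\rho_i)\log(g_i/\rho_i)=\rho_iy_i(1-e^{-y_i})\ge\tfrac12\rho_i\min(y_i^2,1).$$
Also $\min(x_i^2,1)\le2\min(y_i^2,1)+2\chi_n^2$, and $\hat{\mathbb E}_t\chi_n^2\le t^{-2+o(1)}$ by (S9). So (S7) gives, for each $i$,
$$\sum_t\pi_{t,i}\rho_i(t)\,\hat{\mathbb E}_t\min(x_i^2,1)<\infty.$$
By (F2), we may replace $\hat{\mathbb E}_t$ here by the Gaussian expectation.

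The function $y\mapsto\mathbb E\min((y^\top\xi)^2,1)$ is continuous and positive on the unit sphere. By scaling, it is at least $c\min(\|y\|^2,1)$ everywhere, for some $c>0$. Since $r_t$ is bounded, we conclude that
$$\sum_t\pi_{t,i}b_t<\infty,\qquad b_t=\rho_i(t)\|r_t^\top a_i\|^2.$$
We have $b_t=O(1/t)$ and $|b_{t+1}-b_t|\le t^{-2+o(1)}$, so (F1) gives $\sum_tb_t<\infty$. By Lemma S3, $\min_{i\in\mathcal S}\rho_i$ is not summable. Hence $\liminf_t\sum_{i\in\mathcal S}\|r_t^\top a_i\|^2=0$, and the limit of $\|\Pi_{\mathcal V}r_t\|$ is zero.

Thus $\theta_t-U_t=r_t-\alpha\Delta_t$ converges to a matrix with columns in $\mathcal V^\perp$. With Lemma S3, this proves (4) and the first part of (5). The second part holds because $\Pi_{\mathcal X^\perp}\theta_t$ is constant and $v(s)\in\mathcal X$. Convergence of (1) follows from $v(ht/N)/\log t\to\hat w$.

**Characterization as Generalized Variational Inference.** Let $p'$ and $q'_\star$ be the marginals on $\mathcal V\oplus\mathcal X^\perp$. In this space, $T(w)=\hat w+\Pi_{\mathcal X^\perp}w$ is the orthogonal projection onto the affine set $\{w:\Pi_{\mathcal V}w=\hat w\}$. By (5), $q_\star'$ is the law of $T(w)$ for $w\sim p'$.

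Let $q$ be supported on this affine set. For any coupling of $w\sim p'$ and $w'\sim q$, Pythagoras gives
$$\mathbb E\|w-w'\|^2=\mathbb E\|w-T(w)\|^2+\mathbb E\|T(w)-w'\|^2\ge\mathrm W_2^2(q'_\star,p')+\mathrm W_2^2(q'_\star,q).$$
So $q_\star'$ is the unique minimizer. If $\mathcal V=\mathcal X$, the marginals are the full distributions, which proves (6). ∎

## S2 Dynamics of the Covariance

Let $H_t=\sum_n\pi_{t,n}\mathbb E_z\nabla^2\ell_n(\vartheta_t\xi)$, and let a superscript $S$ select the last $R$ columns of a matrix. Gaussian integration by parts gives
$$\mathbb E[G_t^S\mid\mathcal F_t]=H_t\vartheta_t^S.\tag{S10}$$
For the cross-entropy,
$$\nabla^2\ell_n=\sum_{i\in\mathcal I_n}g_ia_ia_i^\top-\Big(\sum_{i\in\mathcal I_n}g_ia_i\Big)\Big(\sum_{i\in\mathcal I_n}g_ia_i\Big)^{\!\top}\succeq0.\tag{S11}$$
For the exponential loss, the second term is absent.

### S2.1 Exact Collapse Subspace (Proof of Theorem 2)

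Here $S_{t+1}=(I-\eta H_t)S_t$ and $0\preceq H_t\preceq D^2\Gamma_tI$. We have $\eta D^2\Gamma_t<1$, by $\Gamma_t\le1$ in case (a) and by (S8) in case (b). So every factor $I-\eta H_t$ is an invertible contraction, and every $S_T$ is invertible.

Let $x\perp\mathcal V$ be a unit vector. By (S9) and (S11), $\|x^\top H_t\|=O\big(\sum_{i\notin\mathcal S}\rho_i(t)\big)$, which is summable. Choose $T$ with $\eta\sum_{t\ge T}\|x^\top H_t\|\le\frac12$. Write $S_t=B_tS_T$, where $B_T=I$ and $B_{t+1}=(I-\eta H_t)B_t$. Each $B_t$ is a contraction, so telescoping gives $\|x^\top B_t-x^\top\|\le\frac12$. Consequently
$$\|x^\top S_\infty\|\ge\tfrac12\sigma_{\min}(S_T)>0.$$
For general $x$, (5) gives $x^\top S_\infty=(\Pi_{\mathcal V^\perp}x)^\top S_\infty$. This vanishes exactly when $x\in\mathcal V$. ∎

### S2.2 Rate of Collapse (Proof of Theorem 3)

**Averaged dynamics.** Since $\mathcal V_1=\mathcal X$, a second level would be infeasible. So $J=1$, and $a_i^\top\hat w>1$ for $i\notin\mathcal S_1$. By (4), (5), (S9) and (S11),
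$$hH_t=\frac Nt\sum_{i\in\mathcal S_1}\pi_{t,i}\,e^{-a_i^\top\tilde w}a_ia_i^\top+o(1/t).$$
By (F1), $\sum_{cT\le t<c'T}hH_t\to H\log(c'/c)$ for fixed $0<c<c'$.

Split $[T,2T)$ into $k$ blocks with endpoints $2^{l/k}T$. On each block, the product of the factors $I-hH_t$ equals $I-\frac{\log2}kH+O(k^{-2})+o(1)$. Letting $T\to\infty$ and then $k\to\infty$ gives
$$(I-hH_{2T-1})\cdots(I-hH_T)\to2^{-H}.\tag{S12}$$

**Upper bound.** Put $\zeta_t=G^S_t-\mathbb E[G_t^S\mid\mathcal F_t]$. By (S10),
$$\tilde\theta^S_{t+1}=(I-hH_t)\tilde\theta^S_t+\varepsilon_t,\qquad\varepsilon_t=h\nu H_t\Delta_t^S-h\zeta_t.$$
The first part of $\varepsilon_t$ has norm at most $t^{-2+o(1)}$. If $M=\infty$, then $\zeta_t=0$. Otherwise (S9) gives $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]=O(t^{-2})$ almost surely. For each $\epsilon>0$, the martingale $\sum_tt^{1/2-\epsilon}\zeta_t$ then has finite predictable quadratic variation, so it converges. Summation by parts yields
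$$\Big\|\sum_{s\ge t}\varepsilon_s\Big\|\le t^{-b+o(1)},\qquad b=\begin{cases}1&M=\infty,\\1/2&M<\infty.\end{cases}$$

The matrices $X_t=\Pi_{\mathcal X}\tilde\theta_t^S+\sum_{s\ge t}\varepsilon_s$ have columns in $\mathcal X$ and satisfy
$$\|X_{t+1}-(I-hH_t)X_t\|\le t^{-1-b+o(1)}.$$
The factors $I-hH_t$ are contractions for large $t$. Using (S12),
$$\|X_{2T}\|\le(2^{-\lambda}+o(1))\|X_T\|+T^{-b+o(1)},\qquad\max_{T\le t\le2T}\|X_t\|\le\|X_T\|+T^{-b+o(1)}.$$
Iterating over dyadic times gives $\|X_t\|\le t^{-\min(\lambda,b)+o(1)}$, and the same bound holds for $\|\Pi_{\mathcal X}S_t\|$. The upper bounds follow, because $\sum_i\operatorname{Var}_{q_{\theta_t}}(a_i^\top w)\asymp\|\Pi_{\mathcal X}S_t\|^2$ and $\lambda\le1$.

**Lower bound.** Under the hypotheses of Theorem 2, $S_{t+1}=(I-hH_t)S_t$. Decompose a vector in $\mathcal X$ as $x'+x''$, with $x'$ in the $\lambda$-eigenspace of $H$ and $x''$ orthogonal to it. For large $T$, the product in (S12) preserves the cone $\|x''\|\le\|x'\|$. On this cone it multiplies $\|x'\|$ by at least $2^{-\lambda}-o(1)$.

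Fix such a $T$. Since $S_T$ is invertible, we can choose $y$ so that $S_Ty$ is a $\lambda$-eigenvector. Then $S_ty\in\mathcal X$ for all $t\ge T$, and $\|S_{2^kT}\,y\|\ge2^{-k(\lambda+o(1))}$ as $k\to\infty$. Finally, $\|\Pi_{\mathcal X}S_t\|$ is nonincreasing, so $\|\Pi_{\mathcal X}S_t\|\ge t^{-\lambda+o(1)}$ along all times. ∎
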